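# Approximate Output Regulation of Resonant Linear Stochastic Systems in Low Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mellone and Scarciotti obtain approximate regulators for linear Itô systems by imitating an ideal regulator, and therefore require stable zero dynamics. We ask whether the approximate problem can be solved when the ideal one cannot. We consider the full-information problem, with the state and the error energy over unit time windows measured in moments of order $p<1$. For a plant which is stabilisable in these moments, arbitrarily accurate regulation is achieved by a periodic linear feedback whenever constant regulator equations hold modulo a certain subspace. If a reduced zero dynamics has no neutral modes, the condition is also necessary, even among controls with causal access to the Brownian motion. Multiplicative noise can remove the zero dynamics entirely: a generic strictly proper plant with $m$ inputs and at most $2m-1$ independent outputs can be regulated against every harmonic exosystem. For scalar outputs we also give the corresponding criterion for the peak error. The sufficiency result fails for every $p\ge1$.

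## I. Introduction

Output regulation asks for a stabilising controller which makes a plant track or reject the signals produced by an exosystem. For a stabilisable deterministic linear plant, the full-information problem reduces to a pair of linear matrix equations [1]. Unstable zeros do not prevent their solution, although they limit the accuracy attainable under additive noise [2].

Mellone and Scarciotti [3] extended the problem to systems in which the state, the control and the exogenous signal all enter the diffusion term. Their regulator equations are stochastic differential equations, and their *non-resonance condition* amounts to almost sure exponential stability of the zero dynamics. They first construct an *ideal* regulator, which uses the Brownian motion, and then *approximate* regulators which converge to it. Conditions on the zero dynamics also underlie their nonlinear results [4]. The recent design in [5] allows non-minimum-phase plants, but the noise is additive and a residual error variance remains.

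This paper asks whether the approximate problem needs the ideal one at all. The answer is negative. A motion which is almost invisible in the output can still inject noise into the zero dynamics, and that noise can stabilise it. Only a quotient of the zero dynamics, which we call the *essential zero dynamics*, is out of reach of such motions.

The contributions are as follows; the first three concern moments of order $p\in(0,1)$.

1. For stabilisable multivariable plants, with no relative degree assumption, we give constant regulator equations which are sufficient for approximate regulation of the error energy. They are also necessary when the essential zero dynamics has no neutral modes (Theorem 1).
2. We identify the part of the non-resonance condition of [3] which survives. Nothing survives for generic strictly proper plants with fewer than twice as many outputs as inputs (Propositions 2–4).
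3. For scalar outputs we prove the corresponding result for the peak error (Theorem 2).
4. We show that the restriction $p<1$ is sharp (Proposition 5 and Section V).

Several ingredients are borrowed. The subspace we use extends the strongly reachable subspace of deterministic geometric control [6], and its use in high-gain design follows Willems [7]. Stabilisation by Itô noise is classical [8], and its arbitrarily fast form is related to Dudley's representation theorem [9]. Periodic gains were used against unstable zeros of deterministic plants in [10]. Our necessity proof is in the spirit of the invariant-subspace arguments of [11], [12]. Subspace criteria for stochastic controllability appear in [13], [14]; these concern square-integrable controls and impose no constraint on an output.

Section II collects preliminary estimates. Section III states and solves the problem for the error energy, and Section IV treats the peak error. Section V contains an example and Section VI concludes.

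**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm and the induced matrix norm. For a signal $e$ and an interval $I$, $\|e\|_{q,I}$ is its pathwise $L^q(I)$ norm, $q\in\{2,\infty\}$. Unless stated otherwise, $p\in(0,1)$ is fixed, so that $|\cdot|^p$ is subadditive. A subspace is *invariant* for a linear Itô equation if it is invariant under both its drift matrix and its diffusion matrix. The letter $c$ denotes positive constants which may change from line to line.

## II. Preliminaries

Consider the system $\Sigma$ given by

$$
\begin{aligned}
dx_t&=(Ax_t+Bu_t+P\omega)\,dt+(Fx_t+Gu_t+R\omega)\,d\mathcal W_t,\\
e_t&=Cx_t+Du_t+Q\omega,\qquad \dot\omega=S\omega .
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $e_t\in\mathbb R^l$, $\omega(t)\in\mathbb R^\nu$, and $\mathcal W_t$ is a scalar Brownian motion with respect to a given filtration. Initial conditions are deterministic.

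**Assumption 1.** The matrix $S$ is diagonalisable over $\mathbb C$ and has purely imaginary spectrum.

This assumption is in force throughout, and we use coordinates in which $e^{St}$ is orthogonal.

A control is *admissible* if it is progressively measurable and almost surely locally square integrable. A *periodic regulator* is a law

$$u_t=K(t)x_t+\Gamma(t)\omega(t)$$

whose gains are deterministic, periodic and piecewise constant, with finitely many switches per period. It neither measures nor estimates $\mathcal W_t$.

**Definition 1.** System (1) is *$p$-stabilisable* if, for $\omega\equiv0$ and every $x_0$, some admissible control gives $E|x_t|^p\to0$.

We need three lemmas about an equation $d\xi_t=\hat A\xi_t\,dt+\hat F\xi_t\,d\mathcal W_t$. Denote its transition matrix by $\Theta_{t,s}$, set $\Theta_t=\Theta_{t,0}$, and define

$$
\mathcal B=\{v:\sup_tE|\Theta_tv|^p<\infty\},\qquad
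\mathcal D=\{v:\lim_{t\to\infty}E|\Theta_tv|^p=0\}.
$$

**Lemma 1.** The sets $\mathcal B$ and $\mathcal D$ are invariant subspaces. The $p$th moment of the restriction of $\Theta_t$ to $\mathcal D$ decays exponentially.

*Proof.* Both sets are subspaces by subadditivity. Given $v$, let $\mathcal L$ be the smallest subspace which almost surely contains $\Theta_sv$ for all $s\in[0,1]$. A linear functional vanishing on $\mathcal L$ annihilates the drift and diffusion coefficients of this process. Hence $\hat Av,\hat Fv\in\mathcal L$.

On linear maps $M$ defined on $\mathcal L$, the function $\int_0^1E|M\Theta_sv|^pds$ is continuous, homogeneous of degree $p$, and positive for $M\ne0$. It is therefore at least $c|M|^p$. Taking for $M$ an independent copy of $\Theta_t|_{\mathcal L}$ gives

$$c\,E\big|\Theta_t|_{\mathcal L}\big|^p\le\int_0^1E|\Theta_{t+s}v|^p\,ds .$$

Thus $v\in\mathcal B$ implies $\mathcal L\subset\mathcal B$, and likewise for $\mathcal D$. Finally, $E|\Theta_t|_{\mathcal D}|^p$ is submultiplicative in $t$, locally bounded and tends to zero, so it decays exponentially. ∎

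**Lemma 2.**

(a) Let $\xi_k=\Psi_k\cdots\Psi_1\xi_0$, where the $\Psi_j$ are independent and identically distributed matrices with $E|\Psi_1|^p<\infty$. Suppose they leave a subspace $V$ invariant, and that the $p$th moment of their product restricted to $V$ decays exponentially. If $E\operatorname{dist}(\xi_k,V)^p$ is bounded, or tends to zero, then the same holds for $E|\xi_k|^p$.

(b) If $\mathcal B=\{0\}$, there exist $\rho>1$ and an even subadditive function $N$, bounded above and below by positive multiples of $|\cdot|^p$, such that $EN(\Theta_1v)\ge\rho N(v)$ for all $v$.

*Proof.* (a) Let $b_k$ be the component of $\xi_k$ orthogonal to $V$. Then

$$\xi_k=b_k+\Psi_k\cdots\Psi_1(\xi_0-b_0)+\sum_{j=1}^{k}\Psi_k\cdots\Psi_{j+1}(\Psi_jb_{j-1}-b_j).$$

Each vector in parentheses lies in $V$ and is independent of the product in front of it. Hence $E|\xi_k|^p\le c\theta^k|\xi_0|^p+c\sum_{j=0}^k\theta^{k-j}E|b_j|^p$ for some $\theta<1$, and the claim follows.

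(b) Put $f_k(v)=E|\Theta_kv|^p$. For $v\ne0$ this sequence is unbounded, because $E|\Theta_tv|^p\le cf_{\lfloor t\rfloor}(v)$. By compactness of the unit sphere, there is $k_0$ with $\max_{1\le k\le k_0}f_k\ge2f_0$. Set $\rho=2^{1/k_0}$ and $N=\max_{0\le k<k_0}\rho^{-k}f_k$. Then

$$EN(\Theta_1v)\ge\rho\max_{1\le k\le k_0}\rho^{-k}f_k(v)\ge\rho N(v),$$

because the maximum in the middle is at least $f_0(v)$. ∎

**Lemma 3.** Let $d\xi_t=(\hat A\xi_t+\hat B\tilde u_t)dt+(\hat F\xi_t+\hat G\tilde u_t)d\mathcal W_t$ with $\tilde u$ admissible. Given a matrix $\hat C$, let $\hat{\mathcal O}$ be the largest $(\hat A,\hat F)$-invariant subspace of $\ker\hat C$. On $I=[t,t+1]$ write $\xi_s=\Theta_{s,t}\xi_t+r_s$. Then, with $c$ independent of $t$, $\xi_t$ and $\tilde u$,

$$E\|r\|_{\infty,I}^p\le cE\|\tilde u\|_{2,I}^p,\tag{2}$$

$$E\sup_{s\in I}\operatorname{dist}(\xi_s,\hat{\mathcal O})^p\le c\big(E\|\hat C\xi\|_{2,I}^p+E\|\tilde u\|_{2,I}^p\big).\tag{3}$$

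*Proof.* The inequalities of Doob and Gronwall give $E|r_\tau|^2\le cE\int_t^\tau|\tilde u_s|^2ds$ for every stopping time $\tau$ with values in $I$. We now use Lenglart's inequality [15, Proposition IV.4.7]. It states that if $X\ge0$ and an increasing $Y\ge 0$ are continuous and adapted, and $EX_\tau\le EY_\tau$ for all bounded stopping times, then $E\sup X^\gamma\le\frac{2-\gamma}{1-\gamma}EY_\infty^\gamma$ for $0<\gamma<1$. With $\gamma=p/2$ this gives (2).

If $\hat C\Theta_sv=0$ on $[0,1]$ almost surely, then taking drift and diffusion coefficients repeatedly shows that $\hat C$ annihilates every product of $\hat A$ and $\hat F$ applied to $v$. This means that $v\in\hat{\mathcal O}$. Continuity and homogeneity on the quotient space give

$$E\|\hat C\Theta_{\cdot}v\|^p_{2,[0,1]}\ge c\operatorname{dist}(v,\hat{\mathcal O})^p .$$

Conditioning on $\xi_t$ and using (2), we bound $E\operatorname{dist}(\xi_t,\hat{\mathcal O})^p$ by the right-hand side of (3). It remains to note that $\operatorname{dist}(\xi_s,\hat{\mathcal O})\le|\Theta_{s,t}|\operatorname{dist}(\xi_t,\hat{\mathcal O})+|r_s|$. ∎

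## III. Approximate Full-Information Problem

In this section we state a moment version of the approximate problem of [3] and solve it.

**Problem 1** ($p$-Approximate Full-Information Output Regulation Problem). For every $\delta>0$, find a periodic regulator such that the following conditions hold.

**(S)** For $\omega\equiv0$ and every $x_0$, $E|x_t|^p$ converges exponentially to zero, and so does $x_t$ almost surely.

**(R)** For every $(x_0,\omega_0)$, $\sup_tE|x_t|^p<\infty$ and
$$\limsup_{t\to\infty}E\|e\|^p_{2,[t,t+1]}\le\delta|\omega_0|^p .$$

We call the problem *weakly solvable* if (1) is $p$-stabilisable and, for every $\delta>0$ and $\omega_0$, some $x_0$ and some admissible control give $\sup_tE|x_t|^p<\infty$ and $\limsup_tE\|e\|^p_{2,[t,t+1]}\le\delta$. This allows nonlinear and dynamic regulators, including those which use the Brownian motion.

### A. The Essential Zero Dynamics

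Let $\mathcal S^*$ be the smallest subspace $\mathcal S\subset\mathbb R^n$ such that

$$s\in\mathcal S,\quad Cs+Du=0\quad\Longrightarrow\quad As+Bu\in\mathcal S,\quad Fs+Gu\in\mathcal S.\tag{4}$$

It is obtained from $\{0\}$ in at most $n$ steps by adding the vectors on the right of (4).

Write $\mathbb R^n=\mathcal S^*\oplus Z$ and let $\pi$ be the projection onto $Z$ along $\mathcal S^*$. By (4), there are linear maps $L_A,L_F:\mathbb R^l\to Z$ such that, for all $s\in\mathcal S^*$ and all $u$,

$$\pi(As+Bu)=L_A(Cs+Du),\qquad \pi(Fs+Gu)=L_F(Cs+Du).$$

Let $H$ be the orthogonal projection onto $(C\mathcal S^*+\operatorname{im}D)^\perp$. We take $L_AH=L_FH=0$. Then, for every control, $\eta_t=\pi x_t$ satisfies

$$
\begin{aligned}
d\eta_t&=(A_0\eta_t+P_0\omega+L_Ae_t)\,dt+(F_0\eta_t+R_0\omega+L_Fe_t)\,d\mathcal W_t,\\
He_t&=C_0\eta_t+Q_0\omega,
\end{aligned}\tag{5}
$$

where

$$
\begin{aligned}
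A_0&=(\pi A-L_AC)|_Z,& F_0&=(\pi F-L_FC)|_Z,& C_0&=HC|_Z,\\
P_0&=\pi P-L_AQ,& R_0&=\pi R-L_FQ,& Q_0&=HQ.
\end{aligned}
$$

**Definition 2.** Let $\mathcal O$ be the largest $(A_0,F_0)$-invariant subspace of $\ker C_0$. The *essential zero dynamics* is the equation $d\eta_t=A_0\eta_t\,dt+F_0\eta_t\,d\mathcal W_t$ on $\mathcal O$. We denote its subspace $\mathcal D$ by $V$, and we set $\mathcal V=\mathcal S^*\oplus V$.

The subspace $\mathcal V$ does not depend on the choices made. Indeed, $C_0\eta=0$ means that some $(x,u)$ with $\pi x=\eta$ satisfies $Cx+Du=0$, and then $A_0\eta=\pi(Ax+Bu)$ and $F_0\eta=\pi(Fx+Gu)$.

The next assumption is used only for necessity. It is the analogue of having no zeros on the imaginary axis.

**Assumption 2** (No neutral modes). The essential zero dynamics satisfies $\mathcal B=\mathcal D$.

*Remark 1.* Suppose the essential zero dynamics has no zero Lyapunov exponent, and let $V^-$ be its largest invariant subspace with negative top exponent. By Jensen's inequality the top exponent on $\mathcal B$ is non-positive, so $\mathcal B\subset V^-$. On $V^-$ we have $E\log|\Theta_T|<0$ for some $T$, hence $E|\Theta_T|^p<1$ for small $p$. Thus, for all small $p$, Assumption 2 holds and $V=V^-$. This links our setting to the almost sure setting of [3].

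Our regulator equations, in the constant unknowns $\Pi\in\mathbb R^{n\times\nu}$ and $\Lambda\in\mathbb R^{m\times\nu}$, are

$$
\begin{aligned}
\operatorname{im}(A\Pi-\Pi S+P+B\Lambda)&\subset\mathcal V,\\
\operatorname{im}(F\Pi+R+G\Lambda)&\subset\mathcal V,\\
C\Pi+Q+D\Lambda&=0.
\end{aligned}\tag{6}
$$

They are solvable if and only if some $\Pi_0:\mathbb R^\nu\to Z$ satisfies

$$\operatorname{im}(A_0\Pi_0-\Pi_0S+P_0)\subset V,\quad \operatorname{im}(F_0\Pi_0+R_0)\subset V,\quad C_0\Pi_0+Q_0=0.\tag{7}$$

To pass from (6) to (7), take $\Pi_0=\pi\Pi$. Conversely, the last equation in (7) gives $\Pi_1:\mathbb R^\nu\to\mathcal S^*$ and $\Lambda$ with $C(\Pi_0+\Pi_1)+Q+D\Lambda=0$. Then $\Pi=\Pi_0+\Pi_1$ solves (6).

### B. Turning States into Inputs

We now show that the component of the state in $\mathcal S^*$ can be treated as a free input. We work with a finite-horizon property, defined for $q\in\{2,\infty\}$.

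**(C$_q$)** There is $c$ such that, for every $\delta>0$, some regulator of period $T\ge1$ gives, for all $(x_0,\omega_0)$,

$$E|x_T|^p\le\delta|x_0|^p+c|\omega_0|^p,\qquad E\|e\|^p_{q,[T,2T]}\le\delta(|x_0|^p+|\omega_0|^p).$$

This property is preserved by constant feedback and by invertible changes of coordinates $x\mapsto M_1x+M_2\omega$.

It implies (S) and (R), with the norm $L^q$ in (R). To see this, take $\delta\le1/2$ and put $m_k=E|x_{kT}|^p$. Independence of successive periods gives $m_{k+1}\le\delta m_k+c|\omega_0|^p$, so $\limsup_k m_k\le2c|\omega_0|^p$. A unit window lies within two consecutive periods, and therefore

$$\limsup_tE\|e\|^p_{q,[t,t+1]}\le2\delta(2c+1)|\omega_0|^p .$$

For a fixed regulator, $E\|x\|^p_{\infty,[kT,(k+1)T]}$ is bounded by a multiple of $m_k+|\omega_0|^p$. This gives the bound on the state and, with the Borel–Cantelli lemma, condition (S).

Given a splitting $\mathbb R^n=\mathcal S\oplus Y$, define the *reduced system* $\Sigma/\mathcal S$ as follows. Substitute $x=y+s$ in (1), project the state equation onto $Y$, and regard $y\in Y$ as the state and $(s,u)\in\mathcal S\times\mathbb R^m$ as the input. The result is again of the form (1).

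**Lemma 4.** Let $\mathbb R^n=\operatorname{span}v\oplus Y$ with $v\neq0$. Suppose that some $u_0\in\ker D$ satisfies either

- $Gu_0=v$ (*diffusion type*), or
- $Gu_0=0$ and $Bu_0=v$ (*drift type*).

If $\Sigma/\operatorname{span}v$ has (C$_2$), then so does $\Sigma$. The same holds for (C$_\infty$) in each of the following cases:

(a) $Cv=0$;

(b) $v$ is of drift type, $D=0$, $Q=0$ and $CY=\{0\}$.

*Proof.* We append $\omega$ to the state and keep the letters $A,B,F,G,C$ for the extended matrices. Write the extended state as $\xi=y+vw$, where $w$ is scalar and $y=\pi_Y\xi$ includes $\omega$.

Fix $\delta$ and a corresponding regulator $w=K_w(t)y$, $u=K_u(t)y$ of period $T$ for the reduced system. Let $\Phi'$ be its transition matrix over $[0,T]$, and let $J'(y)$ be the value of $E\|e\|^p_{q,[0,T]}$ from the initial state $y$.

We claim that, for every $\varepsilon>0$, there is a piecewise constant gain for $\Sigma$ on an interval $[0,T_1]$, $T_1\ge T$, with the following property. On a suitable probability space, its transition matrix $\Phi$ and its cost $J$ satisfy

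$$E|\Phi-\Phi'\pi_Y|^p\le\varepsilon,\qquad J(\xi)\le J'(y)+|Cvw|^p+\varepsilon|\xi|^p.\tag{8}$$

*Step 1: instantaneous resets.* Take a partition $\{t_i\}$ of $[0,T]$ with mesh $h$ which contains the switching times. At each $t_i<T$ reset $w$ to $K_w(t_i)y$, and at $T$ reset it to zero. Between resets apply $u=K_u(t)y$.

The deviation $\chi=w-K_wy$ vanishes at the start of each interval. If $A',F',C'$ are the closed-loop matrices of the reduced system, then

$$dy=(A'y+\pi_YAv\,\chi)\,dt+(F'y+\pi_YFv\,\chi)\,d\mathcal W_t,\qquad e=C'y+Cv\,\chi .$$

Between resets, $(y,\chi)$ solves a linear equation with coefficients bounded independently of $h$, and resets do not increase its norm. Hence $E|(y_t,\chi_t)|^4\le c|y_0|^4$ on $[0,T)$. The Burkholder–Davis–Gundy inequality then gives

$$E\sup_{[0,T)}|\chi|^4\le c\sum_i(t_{i+1}-t_i)^2|y_0|^4\le ch|y_0|^4 .$$

By Gronwall's inequality, $y$ and $e$ converge to the state and output of the reduced system as $h\to0$, uniformly in time and in fourth mean. Thus the motion with resets satisfies (8) with any prescribed $\varepsilon$ once $h$ is small. Fix such an $h$ for $\varepsilon/2$.

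*Step 2: realisation of a reset.* Each reset is a map $I-v\varphi$, where $\varphi$ is a linear functional with $\varphi(v)=1$. We replace it by a short *burst*, namely

$$
\begin{aligned}
u&=K_uy+ku_0\varphi(\xi)\ \text{ for a time }\tau/k^2 &&\text{(diffusion type)},\\
u&=K_uy-ku_0\varphi(\xi)\ \text{ for a time }\tau/k &&\text{(drift type)}.
\end{aligned}
$$

Here $K_u$ is the gain on the following interval, or on the preceding interval for the last reset.

Put $A_1=A+BK_u\pi_Y$ and $F_1=F+GK_u\pi_Y$. After rescaling time to $s\in[0,\tau]$, the two equations become

$$
\begin{aligned}
d\xi&=(k^{-2}A_1+k^{-1}Bu_0\varphi)\xi\,ds+(k^{-1}F_1+v\varphi)\xi\,d\widetilde{\mathcal W}_s,\\
d\xi&=(k^{-1}A_1-v\varphi)\xi\,ds+k^{-1/2}F_1\xi\,d\widetilde{\mathcal W}_s,
\end{aligned}
$$

with $\widetilde{\mathcal W}$ a standard Brownian motion. As $k\to\infty$, their fundamental matrices converge in mean square, uniformly on $[0,\tau]$, to

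$$I-(1-\mu_s)v\varphi,\tag{9}$$

where $\mu_s=\exp(\widetilde{\mathcal W}_s-s/2)$ and $\mu_s=e^{-s}$, respectively. In the first case

$$E\mu_\tau^p=e^{-p(1-p)\tau/2},$$

which tends to zero as $\tau\to\infty$ because $p<1$. In both cases, therefore, the transition matrix of the burst converges in $p$th mean to the reset when first $k\to\infty$ and then $\tau\to\infty$.

*Step 3: concatenation.* Insert a burst in place of each reset. The finitely many bursts and intervals are driven by independent Brownian motions. Products of independent matrices converge in $p$th mean if their factors do. Hence all partial transition matrices converge to those of Step 1. So do the outputs between bursts, in the uniform norm.

During a burst $e=C\xi+DK_uy$, since $Du_0=0$. For fixed $\tau$, the supremum of the state over the burst stays bounded in mean square while the duration tends to zero. Thus bursts contribute nothing to the $L^2$ norm in the limit.

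For the $L^\infty$ norm we use (9). In case (a), $e$ depends only on $y$, which (9) leaves unchanged. Its limiting value is therefore attained at an endpoint of an adjacent interval. In case (b), $e=Cvw$ and $0<\mu_s\le1$, so the limiting output is a convex combination of its values before and after the reset. These values are attained at endpoints of intervals, except for the initial value $Cvw_0$ and the final value $0$. This proves (8).

*Step 4: repetition.* Repeat the gain with period $T_1$. The first inequality in (8) gives the first inequality in (C$_q$), with $c+1$ in place of $c$ and a fixed multiple of $\delta$ in place of $\delta$, provided $\varepsilon$ is small.

The cost over the second period is $EJ(\Phi\xi_0)$. The function $J'$ is subadditive and bounded by a multiple of $|\cdot|^p$, and $\Phi'y_0$ has no component along $v$. Hence (8) yields

$$EJ(\Phi\xi_0)\le EJ'(\Phi'y_0)+c_\delta\,\varepsilon|\xi_0|^p,$$

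with $c_\delta$ independent of $\varepsilon\le1$. The first term is the cost of the reduced system over $[T,2T]$. Taking $\varepsilon$ small completes the proof. ∎

**Proposition 1.** If $\Sigma/\mathcal S^*$ has (C$_2$), then so does $\Sigma$.

*Proof.* We build a chain $\{0\}=\mathcal S_0\subset\mathcal S_1\subset\dots\subset\mathcal S^*$ with $\dim\mathcal S_j=j$. If $\mathcal S_j\ne\mathcal S^*$, then by minimality (4) fails for $\mathcal S_j$ at some pair $(s,u)$. If $Fs+Gu\notin\mathcal S_j$, add this vector and call the step a *diffusion step*. Otherwise add $As+Bu$ and call it a *drift step*. In either case the new vector lies in $\mathcal S^*$.

Choose any $v_j\in\mathcal S_j\setminus\mathcal S_{j-1}$ and use $\operatorname{span}\{v_i:i>j\}\oplus Z$ as the complement of $\mathcal S_j$. The input $u_0=(s,u)$ of $\Sigma/\mathcal S_j$ satisfies the hypothesis of Lemma 4, with $v$ a non-zero multiple of $v_{j+1}$. The corresponding reduced system is $\Sigma/\mathcal S_{j+1}$. Backward induction proves the claim. ∎

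We also use the case with no output and no exosystem. Then $\mathcal S^*$ is the smallest $(A,F)$-invariant subspace $\mathcal R$ containing $\operatorname{im}B+\operatorname{im}G$, and $\Sigma/\mathcal R$ is unaffected by its inputs. If $\Sigma$ is $p$-stabilisable, the $p$th moments of $\Sigma/\mathcal R$ tend to zero. If these moments tend to zero, then $\Sigma/\mathcal R$ has (C$_2$), and Proposition 1 gives a gain of some period $T_0$ with

$$E|x_{T_0}|^p\le\tfrac12|x_0|^p.\tag{10}$$

In particular, $\mathcal R=\mathbb R^n$ implies $p$-stabilisability.

### C. Solution to the Approximate Problem

We first regulate the fully reduced system.

**Lemma 5.** If (1) is $p$-stabilisable and (6) is solvable, then $\Sigma/\mathcal S^*$ has (C$_2$) and (C$_\infty$).

*Proof.* The reduced system obeys (5). By the definition of $H$, a linear feedback for $(s,u)$ makes $\tilde u=(I-H)e$ a free input with values in $\ker H$. Take $\Pi_0$ from (7) and put $\tilde\eta=\eta-\Pi_0\omega$. Then

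$$d\tilde\eta=(A_0\tilde\eta+L_A\tilde u+\tilde P\omega)\,dt+(F_0\tilde\eta+L_F\tilde u+\tilde R\omega)\,d\mathcal W_t,\qquad e=\tilde u+C_0\tilde\eta,$$

where $\tilde P$ and $\tilde R$ have range in $V$.

The class $z$ of $\tilde\eta$ in $Z/V$ therefore obeys a control system which does not contain $\omega$. This system is $p$-stabilisable, because for $\omega\equiv0$ every trajectory of (1) projects onto one of its trajectories. Choose $\tilde u=K(t)z$ so that (10) holds for $z$.

Since $C_0V=\{0\}$, the error is now a linear function of $z$. Hence

$$E\|e\|^p_{\infty,[kT_0,(k+1)T_0]}\le c\,2^{-k}|z_0|^p.\tag{11}$$

The subspace $V\times\{0\}$ is invariant for the closed-loop process $(\tilde\eta,\omega)$, and the motion on it decays exponentially by Lemma 1. Apply Lemma 2(a) to basis vectors of the forms $(\tilde\eta_0,0)$ and $(0,\omega_0)$. By linearity,

$$E|\tilde\eta_{kT_0}|^p\le\delta_k|\tilde\eta_0|^p+c|\omega_0|^p,\qquad\delta_k\to0 .$$

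Take $T$ to be a large multiple of $T_0$ and sum (11) over the periods in $[T,2T]$. Both properties follow. ∎

**Theorem 1.** Let $0<p<1$ and let Assumption 1 hold. Consider the following statements.

(i) Problem 1 is solvable.

(ii) Problem 1 is weakly solvable.

(iii) System (1) is $p$-stabilisable and the regulator equations (6) have a solution.

Then (iii) ⇒ (i) ⇒ (ii). Under Assumption 2 the three statements are equivalent.

*Proof.* *Sufficiency:* if (iii) holds, Lemma 5 and Proposition 1 give (C$_2$), hence (i). Clearly (i) implies (ii).

*Necessity:* assume (ii) and Assumption 2. Regard (5) as a system with state $\xi=(\eta,\omega)$, input $e$ and matrices

$$\hat A=\begin{bmatrix}A_0&P_0\\0&S\end{bmatrix},\qquad \hat F=\begin{bmatrix}F_0&R_0\\0&0\end{bmatrix},\qquad \hat C=\begin{bmatrix}C_0&Q_0\end{bmatrix}.$$

Define $\hat{\mathcal O}$ as in Lemma 3. Let $\mathcal M$ consist of the vectors in $\hat{\mathcal O}$ whose free motion has bounded $p$th moment. It is an invariant subspace by Lemma 1, and Assumption 2 gives

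$$\mathcal M\cap(Z\times\{0\})=V\times\{0\}.\tag{12}$$

We show that $\mathcal M$ projects onto $\mathbb R^\nu$.

First, the equation induced on $\hat{\mathcal O}/\mathcal M$ has $\mathcal B=\{0\}$. Indeed, suppose that a free motion in $\hat{\mathcal O}$ is bounded in $p$th mean modulo $\mathcal M$. Its component $\omega$ is also bounded, so by (12) it is bounded modulo $V\times\{0\}$. By Lemma 2(a) it is bounded, and hence it lies in $\mathcal M$. Let $N$ and $\rho$ be given by Lemma 2(b) on this quotient.

Fix $\omega_0$ and $\delta$, and take a trajectory provided by (ii). The constants below depend neither on $\delta$ nor on the trajectory. Let $\xi_k^\circ$ be the orthogonal projection of $\xi_k$ onto $\hat{\mathcal O}$. Since $\hat C\xi=He$, Lemma 3 gives, for all large integers $k$,

$$E|\xi_k-\xi_k^\circ|^p\le c\delta,\qquad E|\xi^\circ_{k+1}-\Theta_{k+1,k}\xi^\circ_k|^p\le c\delta .$$

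Consequently $n_k=EN(\xi_k^\circ+\mathcal M)$ satisfies $n_{k+1}\ge\rho n_k-c\delta$ for large $k$. The sequence $n_k$ is bounded, so $n_k\le c\delta/(\rho-1)$ for large $k$. It follows that $E\operatorname{dist}(\xi_k,\mathcal M)^p\le c\delta$.

The projection $\Omega$ of $\mathcal M$ on $\mathbb R^\nu$ is $S$-invariant, and $e^{Sk}$ is orthogonal. Therefore

$$\operatorname{dist}(\omega_0,\Omega)^p=\operatorname{dist}(\omega(k),\Omega)^p\le c\delta .$$

As $\delta$ and $\omega_0$ are arbitrary, $\Omega=\mathbb R^\nu$.

Choose a linear map $\Pi_0$ with $(\Pi_0\omega,\omega)\in\mathcal M$ for all $\omega$. The vectors

$$\hat A(\Pi_0\omega,\omega)-(\Pi_0S\omega,S\omega)\qquad\text{and}\qquad\hat F(\Pi_0\omega,\omega)$$

belong to the subspace (12), and $\hat C$ vanishes on $\mathcal M$. These are the three relations in (7). Hence (6) is solvable. ∎

*Remark 2.* Assumption 2 cannot be omitted from the equivalence. For $dx_t=u_t\,dt+\omega\,d\mathcal W_t$, $e_t=u_t$ and $S=0$, we have $\mathcal V=\{0\}$ and (6) has no solution. Yet $u_t=-kx_t$ gives the stationary error variance $k\omega^2/2$, which tends to zero with $k>0$.

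### D. Solvability of the Regulator Equations

We first give the counterpart of the non-resonance condition.

**Proposition 2.** Let $\nu\ge1$. Equations (6) are solvable for all $P$, $R$ and $Q$ if and only if $C\mathcal S^*+\operatorname{im}D=\mathbb R^l$ and the essential zero dynamics is exponentially stable in $p$th mean.

*Proof.* The stated conditions mean that $H=0$ and $V=Z$, in which case (7) is trivial. Conversely, $(P_0,R_0,Q_0)$ is arbitrary when $(P,R,Q)$ is. Modulo $V$, (7) has $\nu\dim(Z/V)$ unknowns and $\nu(2\dim(Z/V)+\operatorname{rank}H)$ equations. Solvability for all data forces $V=Z$ and $H=0$. ∎

To compare this with [3], let $m=l=1$. If $D\neq0$, then $\mathcal S^*=\{0\}$ and the whole zero dynamics is essential. Now suppose that the system has stochastic relative degree $r\ge1$ in the sense of [3]. In particular, $D=0$ and

$$CA^kB=CA^kG=0,\qquad CA^kF=0,\qquad 0\le k\le r-2 .$$

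Put $b=CA^{r-1}B$ and $g=CA^{r-1}G$, and assume $b\ne0$. Define

$$A_*=A-b^{-1}BCA^r,\qquad F_*=F-b^{-1}BCA^{r-1}F,\qquad \mathcal N=\bigcap_{k<r}\ker CA^k .$$

For $G=0$, the non-resonance condition of [3] concerns the stability of

$$dx_t=A_*x_t\,dt+F_*x_t\,d\mathcal W_t.\tag{13}$$

Since $CA^{r-1}x_t$ is constant along (13), we read that condition on the invariant subspace $\mathcal N$.

**Proposition 3.** In this setting, let $\mathcal K$ be the smallest $(A_*,F_*)$-invariant subspace containing

$$G-gb^{-1}B\qquad\text{and}\qquad F_*A^kB,\quad 0\le k\le r-2 .$$

Then $\mathcal K\subset\mathcal N$, $H=0$, and the essential zero dynamics is the equation induced by (13) on $\mathcal N/\mathcal K$.

*Proof.* Let $\mathcal L=\operatorname{span}\{B,\dots,A^{r-1}B\}$. The relative degree conditions give $\mathbb R^n=\mathcal L\oplus\mathcal N$, $A_*\mathcal N\subset\mathcal N$, $\operatorname{im}F_*\subset\mathcal N$ and $G-gb^{-1}B\in\mathcal N$. Hence $\mathcal K\subset\mathcal N$.

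The intersection of $\mathcal L\oplus\mathcal K$ with $\ker C$ is $\operatorname{span}\{B,\dots,A^{r-2}B\}\oplus\mathcal K$. As $A-A_*$ and $F-F_*$ have range in $\operatorname{span}B$, the subspace $\mathcal L\oplus\mathcal K$ satisfies (4).

Conversely, (4) shows that $\mathcal S^*$ contains $\mathcal L$ and the generators of $\mathcal K$, and that $\mathcal S^*\cap\mathcal N$ is $(A_*,F_*)$-invariant. Thus $\mathcal S^*=\mathcal L\oplus\mathcal K$. Since $b\neq0$ we have $H=0$. Choosing $Z\subset\mathcal N$ gives $A_0=\pi A_*|_Z$ and $F_0=\pi F_*|_Z$. ∎

For $r=1$ and $G=0$ nothing is removed. If $G\ne0$ or $r\ge2$, the subspace $\mathcal K$ may be all of $\mathcal N$. The next result shows that complete removal is typical.

**Proposition 4.** Let $D=0$ and $l\le\min\{n,2m-1\}$. For all $(A,B,F,G,C)$ outside a proper algebraic set, Problem 1 is solvable for every $p\in(0,1)$, all $P,R,Q$, and every $S$ satisfying Assumption 1.

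*Proof.* Put $M=[B\ \ G]$. Suppose that $CM$ has rank $l$, and set $X=I-M(CM)^+C$, where $+$ denotes the pseudo-inverse. Since $\operatorname{im}M\subset\mathcal S^*$ and $CX=0$, the matrix $X$ maps $\mathcal S^*$ into $\mathcal S^*\cap\ker C$. Hence $\mathcal S^*$ is $AX$-invariant.

If $(AX,M)$ is controllable, then $\mathcal S^*=\mathcal R=\mathbb R^n$ and $H=0$, so statement (iii) of Theorem 1 holds.

After clearing denominators, the two rank conditions fail only on an algebraic set. To see that this set is proper, take $C=[I\ \ 0]$, let $\operatorname{im}M$ be spanned by the first $\min\{l+1,n\}$ coordinate vectors, and let $A$ map each coordinate vector to the next and the last to zero. ∎

For higher moments the deterministic obstruction returns.

**Proposition 5.** Let $p\ge1$. If Problem 1 is solvable, then some $\Pi,\Lambda$ satisfy

$$A\Pi-\Pi S+P+B\Lambda=0,\qquad C\Pi+Q+D\Lambda=0.\tag{14}$$

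*Proof.* Fix $\delta$ and a corresponding regulator, and let $x_0=0$. Write $Ex_t=\Pi(t)\omega(t)$ and $Eu_t=\Lambda(t)\omega(t)$. Both matrices are bounded by (R), and

$$\dot\Pi=A\Pi-\Pi S+P+B\Lambda,\qquad Ee_t=(C\Pi+Q+D\Lambda)\omega(t).$$

Any limit point of their averages over $[0,T]$, as $T\to\infty$, solves the first equation in (14). By Jensen's inequality it solves the second with a residual of norm at most $c\delta^{1/p}$. The residuals of the solutions of the first equation form an affine subspace. This subspace is closed, so it contains zero. ∎

## IV. Uniform Approximate Problem

A small error energy does not exclude narrow spikes. In this section $l=1$ and we require the peak error to be small.

**Problem 2** (Uniform $p$-Approximate Output Regulation Problem). Solve Problem 1 with $\|e\|_{\infty,[t,t+1]}$ in place of $\|e\|_{2,[t,t+1]}$. Weak solvability is defined in the same way.

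For $D=0$, the diffusion coefficient of the error is $\sigma_t=C(Fx_t+Gu_t+R\omega)$. Let $\Sigma^\circ$ be system (1) with the two outputs $(e,\sigma)$, and let $\mathcal S^\circ$ be its subspace $\mathcal S^*$.

**Theorem 2.** Let $l=1$, $0<p<1$, and let Assumption 1 hold.

(a) If $D\ne0$, or if $D=0$ and $C\mathcal S^\circ\ne\{0\}$, then Theorem 1 holds with Problem 2 in place of Problem 1, with the same equations (6) and the same Assumption 2.

(b) Otherwise, Problem 2 is solvable (respectively, weakly solvable) if and only if Problem 1 for $\Sigma^\circ$ is solvable (respectively, weakly solvable).

*Proof.* (a) The peak norm dominates the energy norm on unit windows, so only (iii) ⇒ (i) requires proof. By Lemma 5, it suffices to choose the chain in Proposition 1 so that every step falls under case (a) or (b) of Lemma 4.

If $D\ne0$, a preliminary feedback makes $C=0$ and $Q=0$ without changing $\mathcal S^*$ or statement (iii). Every step then falls under case (a).

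If $D=0$, construct a chain for $\Sigma^\circ$ and stop at the first $j$ with $C\mathcal S_j\ne\{0\}$. These steps are also valid for $\Sigma$. A diffusion step for $\Sigma^\circ$ adds a vector $Fs+Gu$ with $C(Fs+Gu)=0$, so step $j$ is a drift step.

Continue the chain up to $\mathcal S^*$. Choose $v_i\in\ker C$ for all $i\ne j$ and choose $Z\subset\ker C$; this is possible because $l=1$ and $Cv_j\neq0$. Replace $x$ by $x+v_j(Cv_j)^{-1}Q\omega$, which makes $Q=0$ and preserves (iii). Step $j$ now falls under case (b), and all other steps under case (a).

(b) Here $D=0$ and $C\mathcal S^\circ=\{0\}$. Let $\eta$ be the projection of $x$ along $\mathcal S^\circ$ and put $\xi=(\eta,\omega)$. Then $e=\hat C\xi$ for a constant matrix $\hat C$. For $s\in\mathcal S^\circ$, the constraint in (4) for $\Sigma^\circ$ reduces to $C(Fs+Gu)=0$. The derivation of (5) therefore gives constant matrices such that

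$$d\xi=(\hat A\xi+\hat B\sigma)\,dt+(\hat F\xi+\hat G\sigma)\,d\mathcal W_t,\qquad de=\hat C(\hat A\xi+\hat B\sigma)\,dt+\sigma\,d\mathcal W_t .$$

Take any admissible control with $E|x_t|^p<\infty$. On $I=[t,t+1]$, with $\hat{\mathcal O}$ as in Lemma 3, set

$$m_e=E\|e\|^p_{\infty,I},\qquad m_\sigma=E\|\sigma\|^p_{2,I},\qquad m_\xi=E\sup_I\operatorname{dist}(\xi,\hat{\mathcal O})^p .$$

Both $\hat C$ and $\hat C\hat A$ vanish on $\hat{\mathcal O}$. By (3),

$$m_e\le c\,m_\xi\le c\big(E\|e\|_{2,I}^p+m_\sigma\big).\tag{15}$$

For the reverse estimate, assume $m_e<\infty$. Itô's formula gives

$$\|\sigma\|_{2,I}^2=e_{t+1}^2-e_t^2-2\int_Ie\,de .$$

Raise this to the power $p/2$ and take expectations. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities yield

$$m_\sigma\le c\,m_e+c\,m_e^{1/2}(m_\xi+m_\sigma)^{1/2}.\tag{16}$$

We check that $m_\sigma$ is finite. Stop when $\int_t^s\sigma^2$ reaches $k$, and denote the resulting finite moment by $m_{\sigma,k}$. The same calculation, together with (2), gives

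$$m_{\sigma,k}\le c\,m_e+c\,m_e^{1/2}(E|\xi_t|^p+m_{\sigma,k})^{1/2}.$$

This bounds $m_{\sigma,k}$ independently of $k$, so $m_\sigma<\infty$.

Now (15) and (16) give $m_\sigma\le c\,m_e+c\,m_e^{1/2}(m_e+m_\sigma)^{1/2}$, and hence $m_\sigma\le c\,m_e$. Thus $E\|e\|^p_{\infty,I}$ and $E\|(e,\sigma)\|^p_{2,I}$ bound each other, with constants independent of $t$ and of the control. The claim follows. ∎

*Remark 3.* Part (a) covers every single-input system with a stochastic relative degree, except when $r=1$ and $CG\ne0$. For $r\ge2$ we have $CF=0$ and $CG=0$, so $\mathcal S^\circ=\mathcal S^*$, which contains $A^{r-1}B$ and $A^{r-1}G$. For $r=1$ and $CG=0$, we have $B\in\mathcal S^\circ$ and $CB\neq0$. In the exceptional case $\mathcal S^\circ=\{0\}$ and part (b) applies.

## V. Example

Let $\omega$ be a scalar constant and consider

$$
\begin{aligned}
dx_1&=x_2\,dt,\qquad dx_2=u\,dt,\qquad e=x_1,\\
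dx_3&=(ax_3+x_1+\alpha\omega)\,dt+(\kappa x_2+\beta\omega)\,d\mathcal W_t,
\end{aligned}
$$

with $a\ge0$ and $\beta\ne0$. The system has $G=0$ and relative degree two, so it belongs to the class whose solvability is studied in [3]. It is $p$-stabilisable because $(A,B)$ is controllable.

An identically zero error forces $x_2\equiv0$, and hence

$$dx_3=(ax_3+\alpha\omega)\,dt+\beta\omega\,d\mathcal W_t .$$

For $\omega\ne0$, no adapted solution is bounded in probability, because its conditional law given $x_3(0)$ is Gaussian with diverging variance. Thus the plant is resonant and has no ideal steady state, whatever the value of $\kappa$.

The approximate problem does depend on $\kappa$.

- If $\kappa=0$ and $a>0$, then $\mathcal S^*=\{x_3=0\}$ and the essential zero dynamics is $\dot\eta=a\eta$. Assumption 2 holds and the second relation in (6) fails. By Theorem 1, Problem 1 is not even weakly solvable.
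- If $\kappa\ne0$, however small, then $B$, $AB$ and $FB$ span $\mathbb R^3$, so $\mathcal S^*=\mathbb R^3$. By Theorem 2 and Remark 3, a stabilising periodic regulator makes the peak error arbitrarily small in $p$th mean, for each $p<1$.

Informally, the regulator can make $x_2$ follow $\pm kx_3$ with a rapidly alternating sign. This barely moves $x_1$, but it lowers the Lyapunov exponent of $x_3$ by $\kappa^2k^2/2$.

Finally, take $a=0$, $\alpha\ne0$ and $\kappa\ne0$. Equations (14) require both $\Pi_1=0$ and $\Pi_1=-\alpha$. By Proposition 5, Problem 1 is unsolvable for every $p\ge1$, although it is solvable for every $p<1$.

## VI. Conclusions

In moments of order below one, approximate regulation of a linear stochastic system does not require an ideal regulator to exist. For stabilisable plants, the constant equations (6) are sufficient, and a periodic linear feedback achieves any prescribed accuracy. When the essential zero dynamics has no neutral modes, these equations are necessary for all admissible controls. For scalar outputs, the peak error is governed by the same criterion, applied either to the plant or to the plant with one additional output.

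The construction uses high gains and fast switching, and gives no bound on either in terms of the accuracy. When (14) fails, the proof of Proposition 5 shows that no periodic regulators can keep the mean state bounded while making the mean error arbitrarily small. The cost of accuracy, the case of neutral modes and the output-feedback problem are not addressed here.
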